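# A note on approximate accelerated proximal methods with relative tolerances larger than one, and their optimal rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Accelerated hybrid proximal extragradient methods accept an approximate proximal point when its error is at most $\sigma$ times the length of the step. For $\mu$-strongly convex objectives and step size $\lambda$, Barré, Taylor and Bach allow $\sigma\le1$, and Alves allows $\sigma\le\sqrt{1+\lambda\mu}$. We show that the true limit is $1+\lambda\mu$, and we determine the optimal linear rate of deterministic methods for every $\sigma$ between $1$ and this limit. For $\sigma\ge\sqrt{1+\lambda\mu}$, the rate is $1-\sqrt{1-\sigma^2/(1+\lambda\mu)^2}$, and a simple method attains the exact minimax distance to the solution after any number of iterations. Its momentum passes from the primal to the dual problem at $\sigma=\sqrt{1+2\lambda\mu}$.

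We also derive a forward-backward version that accepts absolute and relative errors.

## 1 Introduction

We are concerned with the problem
$$\min_{x\in\mathbb R^d}g(x),$$
where $g$ is closed, proper and $\mu$-strongly convex ($\mu>0$), and is accessed through a routine that approximates its proximal operator with step size $\lambda>0$. Given $y$, the routine returns a pair $(u,v)$ such that
$$\|u-y+\lambda v\|^2+2\lambda(1+\lambda\mu)\,\epsilon_g(u,v)\le\sigma^2\|u-y\|^2,\tag{C}$$
where
$$\epsilon_g(u,v)=\sup_{x\in\operatorname{dom}g}\Big\{g(u)+\langle v,x-u\rangle+\tfrac\mu2\|x-u\|^2-g(x)\Big\}\ge0 .$$
This is the requirement of Barré, Taylor and Bach [2, Section 5]. By [2, Section 2.3], its left-hand side is $2(1+\lambda\mu)^2$ times the primal-dual gap of the proximal problem, computed after moving the strong convexity of $g$ into the quadratic term.

The method of [2] assumes $\sigma\le1$, as is customary when $\mu=0$. We ask how large $\sigma$ can be under this shifted criterion, and what the best possible rate is for $\sigma\ge1$.

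**Relation to previous works.** Relative errors of this type go back to Solodov and Svaiter [13], and were combined with acceleration by Monteiro and Svaiter [10]; see [3] for a survey. At $\sigma=1$, the guarantee of [2] contracts by
$$1-\sqrt{\tfrac{\lambda\mu}{1+\lambda\mu}}\tag{1}$$
per iteration. Alves [1] obtains the same factor for all $\sigma\le\sqrt{1+\lambda\mu}$ (his tolerance parameter is our $\sigma/\sqrt{1+\lambda\mu}$), and this is also the range used in the recent work [4]. We know of no earlier guarantee for larger $\sigma$, and of no matching lower bound for $\sigma\ge1$ when $\mu>0$.

For exact oracles, exactly optimal methods are known in several settings [6, 9, 14, 15], and Nesterov-type factors such as (1) can be improved [14, 15, 16]. Our lower bound shows that no such improvement is possible at the tolerance of [1].

Several of our tools are borrowed. Averaging quadratic minorants comes from [12, 7], and a self-dual scheme averaging both primal and dual iterates appears in [5]. Potentials with a negative quadratic term are used in [14, 16]. The lower bounds use the resisting oracle and the max-type functions of [11], with geometrically shrinking orthogonal increments as in [6, 8].

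**Paper organization and contribution.** Section 2 rewrites (C) in a form that is symmetric under duality. Section 3 gives a method for all $1\le\sigma<1+\lambda\mu$, with a Lyapunov analysis. Section 4 shows that its rate is optimal throughout this range, and that no progress can be guaranteed once $\sigma\ge1+\lambda\mu$. Section 5 evaluates the rates on an example, Section 6 treats forward-backward steps, and Section 7 concludes.

**Notations.** As in [2], $\mathcal F_{\mu,L}(\mathbb R^d)$ is the set of closed proper functions that are $\mu$-strongly convex and $L$-smooth, with $L=\infty$ allowed. We write $x_\star$ for the minimizer of the objective, $g_\mu=g-\frac\mu2\|\cdot\|^2$, and $g_\mu^*$ for its Fenchel conjugate.

## 2 Background results

### 2.1 Strongly convex functions and their duals

To $g\in\mathcal F_{\mu,\infty}(\mathbb R^d)$ we associate the dual function
$$\tilde g(z)=\sup_x\Big\{\tfrac\mu2\|x-z\|^2-g(x)\Big\}=g_\mu^*(-\mu z)+\tfrac\mu2\|z\|^2,$$
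which also belongs to $\mathcal F_{\mu,\infty}(\mathbb R^d)$. The sum $g(x)+\tilde g(z)$ is the Fenchel duality gap of the splitting $g=g_\mu+\frac\mu2\|\cdot\|^2$. We normalize it as
$$G(x,z)=\tfrac2\mu\big(g(x)+\tilde g(z)\big).$$

**Proposition 2.1.** *For all $x,z\in\mathbb R^d$,*
$$G(x,z)-\|x-z\|^2=\tfrac2\mu\,\epsilon_g\big(x,\mu(x-z)\big)\ge0,\tag{2}$$
$$G(x,z)\ge\|x-x_\star\|^2+\|z-x_\star\|^2,\qquad g(x)-g(x_\star)\le g(x)+\tilde g(z).\tag{3}$$

*Proof.* Completing the square in the definition of $\epsilon_g$ gives (2). Since $\epsilon_g(x_\star,0)=0$, the nonnegative function $G$ vanishes at $(x_\star,x_\star)$. Hence $x_\star$ also minimizes $\tilde g$, with $\tilde g(x_\star)=-g(x_\star)$. Strong convexity of $g$ and $\tilde g$ then gives (3). ∎

### 2.2 A symmetric form of the approximation requirement

Set
$$a=\frac{\lambda\mu}{1+\lambda\mu},\qquad b=\frac{(1+\lambda\mu)^2-\sigma^2}{\lambda\mu(1+\lambda\mu)}.$$

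**Lemma 2.2.** *With $w=u-v/\mu$, requirement (C) is equivalent to*
$$G(u,w)\le(1-b)\|u-y\|^2+(1-a)\|w-y\|^2.\tag{S}$$
*Adding $\lambda\xi$ to the right-hand side of (C) adds $\frac{\xi}{\mu(1+\lambda\mu)}$ to that of (S).*

*Proof.* Let $t=\lambda\mu$. We have $u-y+\lambda v=(1+t)(u-y)-t(w-y)$. By (2), the left-hand side of (C) therefore equals
$$t(1+t)\,G(u,w)+(1+t)\|u-y\|^2-t\|w-y\|^2 .$$
Divide by $t(1+t)$. ∎

The relevant ranges of $\sigma$ translate as
$$\sigma\ge1\iff a+b\le2,\qquad\sigma^2\ge1+\lambda\mu\iff b\le1,\qquad\sigma<1+\lambda\mu\iff b>0.$$

## 3 An inexact accelerated method for large tolerances

In this section $1\le\sigma<1+\lambda\mu$, that is, $0<b\le2-a$. The rate of the method is $\rho=1-\delta$, where $\delta$ is defined as follows.

- If $b\le1$, then
$$\delta=\sqrt{ab}=\sqrt{1-\frac{\sigma^2}{(1+\lambda\mu)^2}}.\tag{4}$$
- If $b>1$, then $\delta$ is the unique solution in $(\sqrt a,1)$ of
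$$(\delta^2-a)(\delta^2+a\delta+a^2-a)=a(b-1)(a^2+2a\delta-\delta^3).\tag{5}$$

To see that (5) defines $\delta$, consider its left-hand side minus its right-hand side. This function is convex on $[\sqrt a,1]$ and negative at $\sqrt a$. It is positive at $1$, because $a(b-1)\le1-a$ and $a^2+2a-1<1+a^2$.

We put $\gamma=a/\delta$ and, when $b>1$, $\chi=1-a/\delta^2$. The analysis uses the potential
$$\Phi(x,z)=G(x,z)-\nu\|x-z\|^2,\qquad
\nu=\begin{cases}\dfrac{(1-\max\{a,b\})\,\delta}{\max\{a,b\}+\delta}&\text{if }b\le1,\\[3mm]\dfrac{\chi+\gamma+\gamma^2}{(1+\gamma)^2}&\text{if }b>1.\end{cases}$$
For $b\le1$, we have $0\le\nu<\frac12$ since $\delta\le\max\{a,b\}$. The next lemma collects what is needed in the other case.

**Lemma 3.1.** *Let $1<b\le2-a$. Then*
$$(b-1)(\nu-\chi)=\nu\chi,\tag{6}$$
$$(b-1)(1-\chi)\le1-\gamma.\tag{7}$$
*Moreover, $0<\chi<\nu<\frac12$ and $\chi\le a^{1/4}$.*

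*Proof.* The definitions give $\chi,\gamma,\nu\in(0,1)$, $\gamma=(1-\chi)\delta$, $\gamma^2=a(1-\chi)$, and
$$\nu-\chi=\frac{\gamma\,(1+\gamma-\chi(2+\gamma))}{(1+\gamma)^2},\qquad1-2\nu=\frac{1-2\chi-\gamma^2}{(1+\gamma)^2}.\tag{8}$$
Equation (6) is (5) divided by $\delta^2(\delta+a)^2$, and it implies $\nu>\chi$. Since $\nu-\chi<\nu(1-\chi)$, it also implies
$$\chi<(b-1)(1-\chi)\le(1-a)(1-\chi)=1-\chi-\gamma^2,\tag{9}$$
so $\nu<\frac12$ by (8). Next, $\chi^2\le\nu\chi\le\nu-\chi\le\gamma\le\sqrt a$.

If $\chi\ge\gamma(1-\gamma)$, then (7) follows from (9). Otherwise $\chi(2-\gamma)\le1-\gamma$, which is the same as $1+\gamma-\chi(2+\gamma)\ge2\gamma(1-\chi)$. In that case (6) and (8) give
$$b-1=\frac{\chi(\chi+\gamma+\gamma^2)}{\gamma(1+\gamma-\chi(2+\gamma))}\le\frac{2\gamma^2(1-\gamma)}{2\gamma^2(1-\chi)}.\qquad∎$$

### 3.1 Algorithm

> **An accelerated proximal method for large tolerances (Algorithm 1)**
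>
> **Input:**
> - Objective function: $g\in\mathcal F_{\mu,\infty}(\mathbb R^d)$ with $\mu>0$.
> - Initial points: $x_0\in\operatorname{dom}g$ and $z_0\in\operatorname{dom}\tilde g$.
> - Step size: $\lambda>0$.
> - Tolerances: $\sigma\in[1,1+\lambda\mu)$ and $\xi_k\ge0$.
>
> **Initialization:** take $\delta$ from (4) or (5), $\tau_x=\min\{1,\max\{b,\delta\}\}$ and $\tau_z=\max\{a,\delta\}$.
>
> **Run:** for $k=0,1,\dots$:
> 1. Set $y_k=(\delta x_k+az_k)/(\delta+a)$.
> 2. Find $(u_{k+1},v_{k+1})$ satisfying (C) at $y_k$, with $\lambda\xi_k$ added to the right-hand side.
> 3. Set $w_{k+1}=u_{k+1}-v_{k+1}/\mu$.
> 4. Set $x_{k+1}=(1-\tau_x)x_k+\tau_xu_{k+1}$ and $z_{k+1}=(1-\tau_z)z_k+\tau_zw_{k+1}$.
>
> **Output:** $x_{k+1}$ and $z_{k+1}$.

**Remark 3.2 (Related methods).** At $\sigma^2=1+\lambda\mu$, Algorithm 1 is the stationary form of the method of [1], with Nesterov's constant momentum. As long as $\sigma^2<1+2\lambda\mu$ (that is, $b>a$), $z_k$ is the slower of the two averages, as in usual accelerated schemes. At $\sigma^2=1+2\lambda\mu$ the momentum disappears, since then $y_{k+1}=(1-\delta)y_k+\frac\delta2(u_{k+1}+w_{k+1})$. Beyond this value the two sequences exchange roles, and the method accelerates on $\tilde g$.

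The worst-case analysis rests on the following one-step inequality, which is proved in Section 3.2.

**Theorem 3.3.** *For any $x_k\in\operatorname{dom}g$ and $z_k\in\operatorname{dom}\tilde g$, one iteration of Algorithm 1 satisfies*
$$\Phi(x_{k+1},z_{k+1})\le(1-\delta)\,\Phi(x_k,z_k)+\xi_k/\mu .$$

**Corollary 3.4.** *Let $g(x_0)+\tilde g(z_0)\le\Delta$, and set $B_N=\rho^N\Delta+\frac12\sum_{k<N}\rho^{N-1-k}\xi_k$. Then*
$$\Big\|\frac{x_N+z_N}2-x_\star\Big\|^2\le\frac{B_N}\mu,\qquad g(x_N)-g(x_\star)\le g(x_N)+\tilde g(z_N)\le2B_N .$$

*Proof.* Theorem 3.3 gives $\frac\mu2\Phi(x_N,z_N)\le B_N$. Since $\nu\le\frac12$, inequality (3) and the parallelogram identity give $\Phi(x,z)\ge2\|\frac{x+z}2-x_\star\|^2$, while (2) gives $\Phi\ge G/2$. ∎

If only a point $y$ is available at the start, one answer satisfying (C) at $y$ provides $(x_0,z_0)=(u,w)$. With $m=\min\{a,b\}$, inequalities (S) and (3) give
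$$G(u,w)\le(1-m)\big(\sqrt{G(u,w)}+\sqrt2\,\|y-x_\star\|\big)^2.$$
One may therefore take $\Delta=4\mu\|y-x_\star\|^2/m^2$.

### 3.2 Proof of Theorem 3.3

Write $x,z,y,u,w,x_+,z_+$ for the points of iteration $k$, and let $D=x-z$ and $D_+=x_+-z_+$.

When $b\le1$, we have $y=(\sqrt b\,x+\sqrt a\,z)/(\sqrt a+\sqrt b)$. The updates, the potential, requirement (S) and the inequality in (2) are then invariant under the exchange
$$(g,x,u,b)\leftrightarrow(\tilde g,z,w,a).$$
We may thus assume $b\ge a$. In that case $\tau_z=\delta$, and $\tau:=\tau_x=\min\{1,b\}\ge\delta$.

We add up four inequalities:

- strong convexity of $g$ between $x$ and $u$, with weight $2/\mu$:
$$g(x_+)\le(1-\tau)g(x)+\tau g(u)-\tfrac\mu2\tau(1-\tau)\|x-u\|^2;$$
- strong convexity of $\tilde g$ between $z$ and $w$, with weight $2/\mu$:
$$\tilde g(z_+)\le\rho\,\tilde g(z)+\delta\,\tilde g(w)-\tfrac\mu2\delta\rho\|z-w\|^2;$$
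- inequality (2) between $x$ and $w$, with weight $\tau-\delta$:
$$\|x-w\|^2\le G(x,w);$$
- the approximation requirement, with weight $\tau$:
$$G(u,w)\le(1-b)\|u-y\|^2+(1-a)\|w-y\|^2+\xi_k/\mu.$$

The values $g(u)$ and $\tilde g(w)$ cancel, and we obtain $G(x_+,z_+)\le\rho\,G(x,z)+Q+\xi_k/\mu$, where
$$\begin{aligned}Q={}&\tau(1-b)\|u-y\|^2+\tau(1-a)\|w-y\|^2\\&-(\tau-\delta)\|x-w\|^2-\tau(1-\tau)\|x-u\|^2-\delta\rho\|z-w\|^2.\end{aligned}\tag{10}$$
It remains to show that $Q\le\nu\|D_+\|^2-\rho\nu\|D\|^2$. Translate so that $y=0$. Then $x=-\gamma z$ and $D=-(1+\gamma)z$.

*Case $a\le b\le1$.* Here $\tau=b$, $\delta=\gamma b$, $\gamma\le1$ and $\nu=\frac{\gamma-\delta}{1+\gamma}$. The coefficients of $\|u\|^2$ and $\|w\|^2$ in (10) vanish, and
$$Q=2\nu\langle D,bu-\delta w\rangle-\delta(1+2\gamma-\gamma^2-2\delta)\|z\|^2 .$$
Substituting $bu-\delta w=D_++(1+\gamma-2\delta)z$ gives
$$Q=\nu\|D_+\|^2-\rho\nu\|D\|^2-\nu\|D_+-D\|^2-\delta(1+\delta)(1-\gamma)\|z\|^2,$$
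and the last two terms are nonpositive.

*Case $b>1$.* Here $\tau=1$ and $x_+=u$. Using $\delta^2-a=\chi\delta^2$ and $\delta-\gamma=\chi\delta$, we expand (10) as
$$\begin{aligned}Q&=-(b-1)\|u\|^2+\chi\delta^2\|w\|^2+2\rho\chi\delta\langle z,w\rangle-\rho(\gamma^2+\delta)\|z\|^2\\&=-(b-1)\|x_+\|^2+\chi\|z_+\|^2-\rho\nu\|D\|^2.\end{aligned}$$
The second line uses $\chi\rho+\delta+\gamma^2=\nu(1+\gamma)^2$. By (6), $\chi=\frac{\nu(b-1)}{\nu+b-1}$. Completing the square and undoing the translation yields
$$Q=\nu\|D_+\|^2-\rho\nu\|D\|^2-\frac{\|(b-1)(u-y)+\nu D_+\|^2}{\nu+b-1},\tag{11}$$
which finishes the proof. ∎

## 4 Matching lower bounds

### 4.1 Statements

A *deterministic method with $N$ calls* receives $x_0$ and all parameters. It chooses $y_0,\dots,y_{N-1}$ and an output $\hat x$, each as an arbitrary function of the earlier answers. The answer at $y_k$ is any pair $(u_{k+1},v_{k+1})$ satisfying (C). The method may also be told $g(u_{k+1})$ and $\epsilon_g(u_{k+1},v_{k+1})$.

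**Theorem 4.1.** *Let $\lambda,\mu,\Delta>0$, $N\ge0$, $d\ge2N+3$ and $x_0\in\mathbb R^d$, and consider any deterministic method with $N$ calls.*

*(i) If $1\le\sigma<1+\lambda\mu$, there are a function $g\in\mathcal F_{\mu,\infty}(\mathbb R^d)$ with $g(x_0)+\tilde g(x_0)\le\Delta$ and valid answers such that*
$$\|\hat x-x_\star\|^2\ge(1-\delta)^N\|x_0-x_\star\|^2=c\,(1-\delta)^N\frac\Delta\mu .$$
*Here $c=1$ if $\sigma^2\ge1+\lambda\mu$, and $c=a/\delta^2>\frac12$ otherwise.*

*(ii) Let $\zeta\in[0,1)$, and add $\zeta^2\lambda^2\|v\|^2$ to the right-hand side of (C). If $\sigma^2+\zeta^2\lambda^2\mu^2\ge(1+\lambda\mu)^2$, the conclusion of (i) holds with $c=1$ for every $\delta\in(0,1)$.*

The proof is given in Section 4.2. Let $\mathcal R_N$ be the smallest worst-case value of $\|\hat x-x_\star\|^2$ that a deterministic method with $N$ calls can guarantee in all dimensions, starting from a pair with duality gap at most $\Delta$. Combining Corollary 3.4 and Theorem 4.1 answers the question of the introduction.

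**Corollary 4.2.** *We have*
$$\begin{array}{ll}\frac12(1-\delta)^N\frac\Delta\mu\le\mathcal R_N\le(1-\delta)^N\frac\Delta\mu,\text{ with }\delta\text{ from (5)},&\text{if }1\le\sigma<\sqrt{1+\lambda\mu},\\[2mm]\mathcal R_N=\Big(1-\sqrt{1-\frac{\sigma^2}{(1+\lambda\mu)^2}}\Big)^N\frac\Delta\mu&\text{if }\sqrt{1+\lambda\mu}\le\sigma<1+\lambda\mu,\\[2mm]\mathcal R_N=\frac\Delta\mu&\text{if }\sigma\ge1+\lambda\mu.\end{array}$$

In the last case, the upper bound is attained by the midpoint of the initial pair, by (3). Since $g(\hat x)-g(x_\star)\ge\frac\mu2\|\hat x-x_\star\|^2$, the rate $1-\delta$ is also optimal for function values.

In particular, the factor (1) obtained in [1] is optimal at $\sigma=\sqrt{1+\lambda\mu}$. At $\sigma=1$, Lemma 3.1 gives $\sqrt a<\delta\le\sqrt{a/(1-a^{1/4})}$. The guarantee of [2] at $\sigma=1$ can thus be improved for every $\lambda\mu$, but its leading term is optimal as $\lambda\mu\to0$.

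The tolerances may also approach the threshold along the iterations.

**Corollary 4.3.** *Let $\{\sigma_k\}_k$ be nondecreasing in $[\sqrt{1+\lambda\mu},1+\lambda\mu)$, and let $\delta_k$ be given by (4). If the answer at $y_k$ has tolerance $\sigma_k$, then*
$$\prod_{k<N}(1-\delta_k)\le\frac{\mu\mathcal R_N}\Delta\le2\prod_{k<N}(1-\delta_k).$$
*Hence $\mathcal R_N\to0$ if and only if $\sum_k\sqrt{1+\lambda\mu-\sigma_k}=\infty$.*

*Proof.* The lower bound is covered by Step 2 of Section 4.2. For the upper bound, use the parameters of $\sigma_k$ at iteration $k$. By (2), replacing $\nu_k$ by $\nu_{k+1}$ multiplies $\Phi$ by at most $\max\{1,\frac{1-\nu_{k+1}}{1-\nu_k}\}$. As $b$ decreases from $1$ to $0$, $\nu$ increases until $b=a$ and then decreases. The product of these factors therefore telescopes and is at most $2$. We conclude as in Corollary 3.4. ∎

### 4.2 Proof of Theorem 4.1

By translation and scaling, it suffices to take $x_0=0$ and to build an instance with $\|x_\star\|=1$ and $g(x_0)+\tilde g(x_0)\le\mu/c$. We describe answers by $(u,w)$, with $v=\mu(u-w)$.

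**Step 1: a family of hard instances.** For orthonormal vectors $e_0,\dots,e_{N+1}$, define
$$s_k=\sqrt{\delta\rho^{k-1}}\,e_k\quad(1\le k\le N),\qquad r_k=\rho^{N/2}e_{N+1}+\sum_{l=k+1}^Ns_l\quad(0\le k\le N).$$
Then $\|r_k\|^2=\rho^k$ and $\|s_{k+1}\|^2=\delta\|r_k\|^2$. Set $x_\star=-r_0$, write $\bar x=x-x_\star$, and let
$$E_k=r_k+\operatorname{span}(e_0,\dots,e_k).$$
In Steps 2–4 we specify $\bar u_k,\bar w_k\in E_k$ for $1\le k\le N$, with coordinates that do not depend on the method. With $\bar w_0=r_0$, define
$$g(x)=\tfrac\mu2\|\bar x\|^2+\mu h(\bar x),\qquad h(p)=\max\Big\{0,\ \max_{0\le j\le N}-\langle\bar w_j,p\rangle\Big\}.$$
This function belongs to $\mathcal F_{\mu,\infty}(\mathbb R^d)$, is minimized at $x_\star$, and satisfies $\tilde g(w_j)=\frac\mu2\|\bar w_j\|^2$. Thus
$$G(u_k,w_k)=\|\bar u_k\|^2+\|\bar w_k\|^2+2h(\bar u_k),\qquad g(x_0)+\tilde g(x_0)=\mu(1+h(r_0)).\tag{12}$$

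The points $u_k,w_k$ lie in $\operatorname{span}(e_0,\dots,e_k)$, and the values reported with them do not depend on the orthonormal family. We may therefore choose the family while the method runs. Fix $e_0$, and write $y_N=\hat x$. Once $y_k$ is known, pick $e_{k+1}$ orthogonal to $e_0,\dots,e_k$ and to $y_0,\dots,y_k$. This is possible because $d\ge2N+3$. Since $\hat x\perp e_{N+1}$, we get $\|\hat x-x_\star\|^2\ge\rho^N$.

It remains to bound $h(r_0)$ and to check that the answers are valid. For part (i), consider
$$R_k(p)=(1-b)\|\bar u_{k+1}-p\|^2+(1-a)\|\bar w_{k+1}-p\|^2,$$
which is convex because $a+b\le2$. For every $p\in E_k$, the vector $\bar y_k-p$ is orthogonal to $e_{k+1}$. So (S) holds at $y_k$, whatever the method does, provided that some $p_k\in E_k$ satisfies
$$\nabla R_k(p_k)\in\mathbb Re_{k+1}\qquad\text{and}\qquad G(u_{k+1},w_{k+1})\le R_k(p_k).\tag{13}$$

**Step 2: part (i) for $b\le1$.** Take
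$$\bar u_{k+1}=r_k-s_{k+1}/\tau_x,\qquad\bar w_{k+1}=r_k-s_{k+1}/\tau_z,\qquad p_k=r_k .$$
The first condition in (13) is clear. For $\alpha,\beta\in[1,1/\delta]$, we have
$$\langle r_i-\alpha s_{i+1},\,r_j-\beta s_{j+1}\rangle=\begin{cases}(1-\delta\beta)\|r_j\|^2&\text{if }i<j,\\\big(\rho+\delta(\alpha-1)(\beta-1)\big)\|r_j\|^2&\text{if }i=j,\end{cases}$$
and $\langle r_0,r_j-\beta s_{j+1}\rangle=(1-\delta\beta)\|r_j\|^2$. All these products are nonnegative, so $h(\bar u_k)=h(r_0)=0$. By (12), the initial gap is $\mu$, and
$$R_k(p_k)-G(u_{k+1},w_{k+1})=\Big(\frac{2\delta}{\tau_x}+\frac{2\delta}{\tau_z}-2-\frac{b\delta}{\tau_x^2}-\frac{a\delta}{\tau_z^2}\Big)\|r_k\|^2 .$$
This vanishes, because $\delta^2=ab$ and $(\tau_x,\tau_z)$ is either $(b,\delta)$ or $(\delta,a)$.

These computations remain valid when the parameters depend on $k$, if we choose $\|s_{k+1}\|^2=\delta_k\|r_k\|^2$. This gives the lower bound of Corollary 4.3.

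**Step 3: part (i) for $b>1$.** The answers now also use directions that were already revealed. Define the positive numbers
$$\omega=\frac{\chi}{\nu(1-\chi)},\qquad\theta=(1-\nu)\omega,\qquad\kappa=\frac1{1+\gamma}-\nu=\frac{(1-a)(1-\chi)}{(1+\gamma)^2},\qquad q=\omega\kappa .$$
We have $\nu q=\chi(1-a)/(1+\gamma)^2$. Using (6), (8), $\gamma=(1-\chi)\delta$ and $a=\gamma\delta$, substitution gives
$$1+\nu\omega=\frac1{1-\chi}=\frac\delta\gamma,\qquad1-\theta=\frac{\nu\omega}{b-1},\tag{14}$$
$$\nu(\rho-q)=\delta(1-2\nu),\qquad\kappa-(1-2\nu)=\frac{\nu q}{1-a}.\tag{15}$$
In particular $\theta<1$ and $q<\rho$, so that $\psi:=\frac{\rho-q}{\rho-q^2}$ lies in $(0,1)$. Let
$$V=\frac{\omega^2\delta}{\rho-q^2},\qquad D_0=\sqrt V\,e_0,\qquad D_{k+1}=qD_k+\omega s_{k+1}.$$
Then $\|D_k\|^2=V\rho^k$ and $D_k\perp r_k$. Define
$$\bar u_k=r_k+(1-\nu)D_k,\qquad n_k=r_k-\nu D_k,\qquad p_k=\frac{\bar u_k+\gamma n_k}{1+\gamma}=r_k+\kappa D_k,$$
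$$\bar w_{k+1}=\frac{n_{k+1}-\rho n_k}\delta=r_k-\frac{s_{k+1}}\gamma+(1-2\nu)D_k .$$
The last equality follows from (14) and (15), which also give
$$\bar u_{k+1}-p_k=-\frac{\nu}{b-1}D_{k+1},\qquad\bar w_{k+1}-p_k=-\frac{s_{k+1}}\gamma-\frac{\nu q}{1-a}D_k .\tag{16}$$
The components along $D_k$ therefore cancel in $\nabla R_k(p_k)$, and the first condition in (13) holds.

*The value of $R_k(p_k)$.* Since $(1-\nu)(1-2\nu)V=\nu\omega\theta\psi$, we have
$$\langle\bar u_k,\bar w_{k+1}\rangle=-H\rho^k,\qquad\text{where }H=\nu\omega(1-\theta\psi)>0.$$
Apply the algebraic identity (11) to $(x,z,u,w)=(\bar u_k,n_k,\bar u_{k+1},\bar w_{k+1})$, for which $y=p_k$, $D=D_k$ and $D_+=D_{k+1}$. By (16) and $\|D_{k+1}\|^2=\rho\|D_k\|^2$, it gives $Q=0$. By (10), this means
$$R_k(p_k)=\rho\|\bar u_k-\bar w_{k+1}\|^2+\delta\rho\|n_k-\bar w_{k+1}\|^2 .$$
Both $\|\bar u_k\|^2$ and $\|n_k\|^2$ are proportional to $\rho^k$. The last term thus equals
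$$\rho\|n_k\|^2+\delta\|\bar w_{k+1}\|^2-\|n_{k+1}\|^2=\delta\|\bar w_{k+1}\|^2,$$
and we obtain
$$R_k(p_k)=\|\bar u_{k+1}\|^2+\|\bar w_{k+1}\|^2+2H\rho^{k+1}.$$
In view of (12), the second condition in (13) follows once we prove
$$\langle\bar u_i,\bar w_j\rangle\ge-H\rho^i\qquad(0\le i,j\le N).\tag{17}$$

*Proof of (17) for $i=j$.* For $i=0$ the product equals $1$. For $i=k+1$, write
$$\bar u_{k+1}=r_{k+1}+\theta s_{k+1}+(1-\nu)qD_k,\qquad\bar w_{k+1}=r_{k+1}-\tfrac{1-\gamma}\gamma s_{k+1}+(1-2\nu)D_k .$$
Then
$$\begin{aligned}(1-\chi)\big(\rho^{-k}\langle\bar u_{k+1},\bar w_{k+1}\rangle+\rho H\big)&=\rho-\theta(1-\gamma)-\chi\theta\psi(\rho-q)\\&\ge\rho(1-\chi)-\theta(1-\gamma)\\&=(1-\theta)(1-\gamma)-\chi .\end{aligned}$$
This is nonnegative by (7), because $1-\theta=\frac\chi{(b-1)(1-\chi)}$.

*Proof of (17) for $i\ne j$.* Let $p\in E_k$ and $l\ge k$. Whenever the indices are at most $N$, we have
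$$\langle p,r_l\rangle=\rho^l,\qquad\langle p,s_{l+1}\rangle=\delta\rho^l,\qquad\langle p,D_{l+1}-qD_l\rangle=\omega\delta\rho^l.$$
With (14) and (15), this gives
$$\langle p,\bar w_{l+2}-q\bar w_{l+1}\rangle=0,\qquad\langle p,\bar u_{l+1}-q\bar u_l\rangle=(\rho-q+\theta\delta)\rho^l\ge0.\tag{18}$$
For $j>i$, the first relation with $p=\bar u_i$ gives $\langle\bar u_i,\bar w_j\rangle=-H\rho^iq^{j-i-1}$. For $i>j$, the second relation with $p=\bar w_j$ propagates (17) from $i=j$, since $0<q<\rho$. This proves (17).

*The initial gap.* We have $\langle r_0,\bar w_1\rangle=-\nu\omega$, so (18) with $p=r_0$ gives $h(r_0)\le\nu\omega$. The initial gap is at most $\mu/(1-\chi)=\mu/c$, and $c>\frac12$ by Lemma 3.1.

**Step 4: part (ii).** For any $\delta\in(0,1)$, take $\bar u_{k+1}=r_k-s_{k+1}/\delta$ and $\bar w_{k+1}=r_k$. The product $\langle\bar u_{k+1},r_j\rangle$ is $0$ for $j\le k$ and $\rho^j$ for $j>k$, and all products $\langle r_0,r_j\rangle$ are positive. Hence $h(\bar u_{k+1})=h(r_0)=0$, and (2) and (12) give $\epsilon_g(u_{k+1},v_{k+1})=0$.

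The vector $p=u_{k+1}-w_{k+1}$ is parallel to $e_{k+1}$, and $p'=w_{k+1}-y_k$ is orthogonal to it. The requirement reads
$$(1+\lambda\mu)^2\|p\|^2+\|p'\|^2\le(\sigma^2+\zeta^2\lambda^2\mu^2)\|p\|^2+\sigma^2\|p'\|^2 .$$
It holds by the assumption of (ii), which also forces $\sigma\ge1$. ∎

## 5 Numerical examples

The table evaluates the formulas above at $\lambda\mu=1$, where the threshold is $\sigma=2$. A dash means that the corresponding result does not apply.

| $\sigma$ | $1$ | $\sqrt2$ | $1.6$ | $\sqrt3$ | $1.92$ |
|---|---|---|---|---|---|
| Rate of [2] | 0.293 | – | – | – | – |
| Rate of [1] | 0.293 | 0.293 | – | – | – |
| Optimal rate $1-\delta$ | 0.187 | 0.293 | 0.4 | 0.5 | 0.72 |
| $\tau_x$ | 1 | 1 | 0.72 | 0.5 | 0.28 |
| $\tau_z$ | 0.813 | 0.707 | 0.6 | 0.5 | 0.5 |

The last two rows show the primal and dual sequences exchanging roles at $\sigma=\sqrt3$.

## 6 An inexact accelerated forward-backward method

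Let $F=f+g$ with $f\in\mathcal F_{0,L}(\mathbb R^d)$, and let $\zeta\in[0,1)$. With $\hat v=v+f'(y)$, the approximate forward-backward steps of [2, Section 3] are the pairs $(u,v)$ such that
$$\|u-y+\lambda\hat v\|^2+2\lambda(1+\lambda\mu)\epsilon_g(u,v)\le\sigma^2\|u-y\|^2+\zeta^2\lambda^2\|\hat v\|^2+\lambda\xi_k .\tag{19}$$
Such a step is an approximate proximal step on $F$, possibly with a tolerance above one even when $\sigma<1$. Its step size and tolerance are
$$\eta=(1-\zeta^2)\lambda,\qquad\bar\sigma^2=\max\big\{1,\ 1-(1-\zeta^2)(1-\sigma^2)+\eta(1+\eta\mu)L\big\}.$$

**Corollary 6.1.** *Let $\sigma\ge0$, and assume that*
$$\sigma^2+\zeta^2\lambda^2\mu^2+\lambda(1+\eta\mu)L<(1+\lambda\mu)^2.\tag{20}$$
*Run Algorithm 1 on $F$ with parameters $(\eta,\bar\sigma)$, using the pairs $(u,\hat v)$ from (19) as answers. Then the bounds of Corollary 3.4 hold for $F$, with $\delta$ computed from $(\eta,\bar\sigma)$.*

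*Proof.* Multiplying (19) by $1-\zeta^2$ and rearranging gives
$$\|u-y+\eta\hat v\|^2+2\eta(1+\lambda\mu)\epsilon_g(u,v)\le\big(1-(1-\zeta^2)(1-\sigma^2)\big)\|u-y\|^2+\eta\xi_k .$$
Convexity and smoothness give $f(x)\ge f(u)+\langle f'(y),x-u\rangle-\frac L2\|u-y\|^2$ for all $x$. Hence $\epsilon_F(u,\hat v)\le\epsilon_g(u,v)+\frac L2\|u-y\|^2$. Since $\eta\le\lambda$, the pair $(u,\hat v)$ meets the requirement of Algorithm 1 for $F$ with parameters $(\eta,\bar\sigma)$. Finally, (20) is equivalent to $\bar\sigma<1+\eta\mu$. ∎

When $f=0$ and $L=0$, condition (20) is sharp by Theorem 4.1(ii). In the range $\lambda L\le1-\sigma^2$ used in [2] without backtracking, we have
$$\bar\sigma^2\le1+(1-\zeta^2)(1-\sigma^2)\eta\mu.$$
The rate of Corollary 6.1 is then at least as good as the factor $1-\sqrt{\eta\mu/(1+\eta\mu)}$ of [2], and strictly better when $\sigma$ or $\zeta$ is positive. We do not claim optimality for $L>0$.

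## 7 Conclusion

Under the primal-dual criterion of [2], progress can be guaranteed exactly when $\sigma<1+\lambda\mu$. Equivalently, the primal-dual gap of the proximal subproblem may be any fixed fraction, less than one, of $\frac12\|u-y\|^2$. We determined the optimal linear rate for all such $\sigma\ge1$, and the exact minimax error when $\sigma\ge\sqrt{1+\lambda\mu}$.

The lower bounds concern deterministic methods in high dimension. They rely on the right-hand side of (S) being convex in $y$, and so they do not cover $\sigma<1$.
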